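# Sharp thresholds for multi-modal learning from unpaired samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what can be learned from two noisy data matrices with correlated spikes when the correspondence between their $d$ samples is lost. The model has Gaussian priors and noise, proportional dimensions, fixed known signal strengths and correlation, and $r=o(d)$ components of equal strength. Off the critical surface of the paired rank-one model, there is an explicit critical rank $r_*$. Above it almost all pairs can be recovered, and below it no positive fraction can. This rank is of order $\log d$ where the paired rank-one signal is recoverable, and of order $\sqrt{d\log d}$ where it is not. In the first case the Bayes-optimal signal estimate jumps at $r_*$ from its single-view accuracy to its fully paired accuracy. The proof uses a general theorem on shuffled samples from an unknown distribution, valid under three regularity conditions, and an exact identity due to rotational symmetry. The results are information-theoretic, and we give no efficient algorithm.

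## 1. Introduction

Most multi-modal methods need to know which observation in one modality belongs to which observation in the other. In record linkage, data integration and the alignment of separately learned representations, this correspondence is often missing. Typically the relation between the two feature spaces is unknown as well. Two questions follow:

- When can the pairing be reconstructed from the data alone?
- How much of the gain from combining modalities survives without it?

Keup and Zdeborová [1] quantified this gain for paired data with one spike per modality. They found a region in which the two views jointly reveal a signal that neither reveals alone. They observed no phase transitions of a new kind, and noted that other scalings of the rank might behave differently.

We answer both questions for the Gaussian version of their model at sublinear rank, except on its critical surface. Neither view needs to be informative by itself, so the analysis cannot begin with separate estimates of the latent factors.

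### 1.1 Unpaired spiked multi-modal model

For $z\in\{X,Y\}$ let

$$
X=S_X+\xi_X,\qquad Y=S_Y+\xi_Y,\qquad S_z=\frac{\lambda_z}{\sqrt{n_z}}W_zV_z^T. \tag{1}
$$

The loadings $W_z\in\mathbb R^{n_z\times r}$ and the noises $\xi_z\in\mathbb R^{n_z\times d}$ are independent standard Gaussian matrices. Independently of them, corresponding entries of $V_X,V_Y\in\mathbb R^{d\times r}$ form i.i.d. centered Gaussian pairs with covariance

$$
\Sigma=\begin{pmatrix}1&c\\c&1\end{pmatrix}.
$$

Throughout, $\lambda_z>0$ and $0<|c|\le1$ are fixed and known, $d/n_z\to\alpha_z\in(0,\infty)$, and $1\le r=o(d)$. The *unpaired data* are $(X,Y\Pi)$, where $\Pi$ is an independent uniform permutation matrix.

Put $a_z=\lambda_z^2$ and $\tilde\lambda_z=\alpha_za_z^2$. A single view has its Baik–Ben Arous–Péché (BBP) transition at $\tilde\lambda_z=1$. The joint threshold of [1] is $\eta=1$, where

$$
\eta=\tfrac12\Big(\tilde\lambda_X+\tilde\lambda_Y+\sqrt{(\tilde\lambda_X-\tilde\lambda_Y)^2+4c^4\tilde\lambda_X\tilde\lambda_Y}\Big).
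$$

For $\eta<1$ define

$$
\kappa=\frac{c^4\tilde\lambda_X\tilde\lambda_Y}{(1-\tilde\lambda_X)(1-\tilde\lambda_Y)}\in(0,1).
$$

For $s\in[0,1]$, $k\in[0,\infty)^2$ and $m\in[0,1)^2$ define

$$
\psi_s(k)=\frac12\sum_z\big[k_z-\log(1+k_z)\big]-\frac s2\log\Big(1-\frac{c^2k_Xk_Y}{(1+k_X)(1+k_Y)}\Big),
$$

$$
\Phi_s(m)=\psi_s(a_Xm_X,a_Ym_Y)+\sum_z\frac{m_z+\log(1-m_z)}{2\alpha_z},
$$

and let $\phi(s)=\max_m\Phi_s(m)$ and $\Delta=\phi(1)-\phi(0)$.

We write $J=I(X;Y)$ for the mutual information of the *paired* matrices. Unmarked norms are Euclidean or Frobenius.

### 1.2 Related work

For paired data of rank one, rigorous information-theoretic limits and approximate message passing (AMP) are available through the matrix tensor product model [2,3]. Spectral methods attaining the threshold of [1], or its Wigner analogue, are analyzed in [4,5]. The persistence of rank-one formulas at growing rank was studied for a single view in [6,7].

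Recovering a lost pairing is the broken sample problem of DeGroot, Feder and Goel [8]. When the joint law is known, there are sharp results for recovery [9–12] and detection [13]. Procrustes matching adds an unknown rotation between directly observed latent vectors [14,15]. Shuffled regression with unknown coefficients is studied in [16]. Chen et al. [17] match two noisy copies of the same low-rank matrix, so their views share both features and loadings.

The closest work we know is [18], on Gaussian views whose cross-covariance has unknown singular directions. Its Theorem 9 gives a threshold for almost exact recovery in terms of the limiting law of a bounded rescaled spectrum, and a lower bound on the fraction of errors below that threshold. In (1) only $o(d)$ singular values are nonzero. The limiting law is therefore trivial and does not determine our thresholds.

We use several known ideas: decorrelation by a little side information [19], control of second differences at a penalized extremum [20], the area argument for AMP [21], and a Gaussian convexity theorem of Chen [22].

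### 1.3 Main contributions

- **The pairing threshold** (Theorem 6). For model (1) with $\eta\neq1$, recovery of the pairing passes from nothing to almost everything at

$$
r_*=\frac{\log d}{\Delta}\quad(\eta>1),\qquad\qquad r_*=2\sqrt{\frac{d\log d}{-\log(1-\kappa)}}\quad(\eta<1). \tag{2}
$$

- **The gain without pairing** (Theorem 7). For $\eta>1$, the unpaired second view gives no asymptotic gain below $r_*$ and the full paired gain above it.
- **A general theorem on shuffled samples** (Theorem 3). It applies to any conditionally i.i.d. model satisfying one size condition and two concentration conditions.

Section 2 states the tools, Section 3 derives the thresholds, and the appendices prove the tools.

## 2. Methods: Free energies, shuffled blocks and rotational symmetry

### 2.1 Free energies

For data $D=S+\xi$ with standard Gaussian noise, let $L(D)$ be the likelihood ratio against pure noise $Q$. We call $F=\mathbb E\log L(D)=\mathrm{KL}(P_D\|Q)$ the free energy. The function $\log L$ is convex with gradient $\mathbb E[S|D]$, and $F=\frac12\mathbb E\|S\|^2-I(S;D)$.

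By the I-MMSE relation [23], $F$ is convex in each $a_z$ and along rays $t\mapsto ta$, and

$$
2a_z\,\partial_{a_z}F=\mathbb E\big\|\mathbb E[S_z|D]\big\|^2. \tag{3}
$$

This also holds conditionally on side information. For any coupling of two signals,

$$
|F(S)-F(S')|\le\|S-S'\|_{L^2}\max\big(\|S\|_{L^2},\|S'\|_{L^2}\big). \tag{4}
$$

Indeed, along $S_t=S+t(S'-S)$ the derivative of $F$ is $\mathbb E\langle S'-S,\mathbb E[S_t|S_t+\xi]\rangle$.

### 2.2 Partially paired data

In the *mixed model*, $(s+o(1))d$ columns are as in (1), and the others have latent covariance $I$ instead of $\Sigma$. Each class is empty or has size of order $d$, and the classes are known. Let $F_s$ be its free energy. The views are independent at $s=0$, so $J=F_1-F_0$.

Let $F_{\rm unp}$ be the free energy of $(X,Y\Pi)$. Let $F_{\rm rot}$ be that of $(XO,Y)$, with $O$ an independent Haar element of $SO(d)$. Finally, put

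$$
\mu_z(m)=2(\partial_z\psi_s)(a_Xm_X,a_Ym_Y).
$$

**Lemma 1.** *Let $\eta>1$. For $s\in\{0,1\}$ the function $\Phi_s$ has a unique maximizer. Let $q_z(s)$ be the value of $m_z\mu_z(m)$ there. Then $\Delta>0$ and $q_z(1)>q_z(0)$. If $\tilde\lambda_z\le1$, then $q_z(0)=0$.*

**Proposition 2.**

*(a) For every $\eta$, we have $F_s=rd\,(\phi(s)+o(1))$.*

*(b) If $\eta<1$, then*

$$
F_s=-\frac{r^2}4\log\big[(1-\tilde\lambda_X)(1-\tilde\lambda_Y)(1-s^2\kappa)\big]+o(r^2).
$$

*(c) If $\eta\ne1$, then $F_{\rm rot}\le F_0+o(J)$.*

Both statements are proved in Appendix A. They give

$$
J\sim rd\,\Delta\quad(\eta>1),\qquad\qquad J\sim-\tfrac14r^2\log(1-\kappa)\quad(\eta<1). \tag{5}
$$

Thus (2) is the rank at which $J\sim d\log d$. The function $\phi$ is a maximum of affine functions of $s$, and $-\log(1-s^2\kappa)$ is also convex. Hence for $\eta\neq1$,

$$
F_s\le F_0+sJ+o(J). \tag{6}
$$

### 2.3 Shuffled samples from an unknown distribution

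In this subsection the model is general. For each $d$ there is a random parameter $\theta$. Given $\theta$, individuals $(x,y)$ are i.i.d., with a density relative to a product probability measure $Q_x\otimes Q_y$. Likelihood ratios and free energies are taken relative to powers of $Q_x$ and $Q_y$, with $\theta$ averaged out. The quantities $J$ and $F_{\rm unp}$ refer to $d$ individuals.

Fix an integer $K$ and let $N=\lfloor d/K\rfloor$. A *block* consists of $N$ fresh individuals, observed in one of four ways: paired, with the $y$'s uniformly shuffled, $x$ only, or $y$ only. Let $F(i,j,l)$ be the free energy of $i$ paired blocks, $j$ shuffled blocks, $l$ blocks of $x$'s and $l$ blocks of $y$'s.

A collection $\mathcal D$ of blocks is *$\delta$-admissible* if at most $(1+\delta)K$ of them contain $x$'s and at most $(1+\delta)K$ contain $y$'s. The model is *regular at scale* $B=B_d\to\infty$ if there are $\delta,C>0$ such that, for every fixed $K$ and every $\delta$-admissible $\mathcal D$, as $d\to\infty$:

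- **(R1)** $F(\mathcal D)\le CdB$ for all large $d$.
- **(R2)** $\mathbb E|\log L(\mathcal D)-F(\mathcal D)|=o(dB)$.
- **(R3)** Let $g$ be the log predictive density given $\mathcal D$ of a fresh pair, a fresh $x$ or a fresh $y$, evaluated at that sample. Then $\mathbb E|g-\mathbb E[g|\theta,\mathcal D]|=o(B)$.

**Theorem 3.** *Suppose the model is regular at scale $B$.*

*(a) There is a constant $C'$ such that, for every sufficiently large fixed $K$,*

$$
F_{\rm unp}\le\max_{0\le i\le K}\big[F(i,0,K-i)-iN\log N\big]+C'K^{-1/2}dB+o(dB).
$$

*(b) If $B=\log d$ and $J\le(1-\varepsilon)d\log d$ for a fixed $\varepsilon>0$, then every estimator recovers an expected fraction $o(1)$ of the pairs.*

The proof is in Appendix B. Its idea is that a shuffled block behaves in one of two ways. Either the other data suffice to match it, and it acts as a paired block at the entropic price $N\log N$. Or they do not, and it acts like $x$'s and $y$'s from unrelated individuals.

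**Lemma 4.** *For $\eta\neq1$, model (1) with $\theta=(W_X,W_Y)$ is regular at every scale $B\to\infty$ for which $J=O(dB)$.*

This is proved in Appendix C.

### 2.4 An identity from rotational symmetry

Free energies determine the posterior entropy of $\Pi$ only up to $o(d\log d)$, which does not imply recovery. A symmetry closes this gap.

Let $L$ be the paired likelihood ratio and let $\hat S_z=\mathbb E[S_z|X,Y]$. For every orthogonal $O$ we have $L(XO,YO)=L(X,Y)$. Differentiating at $O=I$ gives

$$
T:=X^T\hat S_X-\hat S_X^TX=-\big(Y^T\hat S_Y-\hat S_Y^TY\big). \tag{7}
$$

We call $T$ the *torque*, since it is the gradient of $\log L$ under a relative rotation of the views. Each view, together with its optimally denoised version, determines this same matrix in its own column order. The next result, proved in Appendix D, shows that $T$ identifies that order.

**Proposition 5.** *Let $\eta\neq1$ and $J\ge d\log d$. For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, with probability tending to one,*

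$$
\|\sigma^TT\sigma-T\|\ge\delta\sqrt{dJ}
$$

*for every permutation matrix $\sigma$ that moves at least $\varepsilon d$ indices.*

## 3. Results: Recovery thresholds

### 3.1 Terminology

The *overlap* of an estimator $\hat\Pi(X,Y\Pi)$ is the fraction of columns it pairs correctly. The *accuracy* for view $z$ is

$$
\mathrm{acc}_z=\frac{\mathbb E\|\mathbb E[S_z|\text{data}]\|^2}{\mathbb E\|S_z\|^2},
$$

which is one minus the normalized minimum mean squared error. Each signal is estimated in its observed column order. For unpaired data the two estimates are $\bar S_X=\mathbb E[S_X|X,Y\Pi]$ and $\bar S_Y=\mathbb E[S_Y\Pi|X,Y\Pi]$.

### 3.2 Thresholds for the pairing and the signal

**Theorem 6.** *Consider model (1) with $r=o(d)$ and $\eta\ne1$. Fix $\varepsilon>0$ and let $r_*$ be given by (2).*

*(i) If $r\ge(1+\varepsilon)r_*$, some estimator has overlap tending to $1$ in probability.*

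*(ii) If $r\le(1-\varepsilon)r_*$, every estimator has overlap tending to $0$ in probability.*

*(iii) If $\eta>1$, or if $\eta<1$ and $r/\sqrt d\to\infty$, then*

$$
I(X;Y\Pi)=(J-d\log d)_++o(J).
$$

**Theorem 7.** *Consider model (1) with $r=o(d)$ and $\eta>1$. The accuracy for view $z$ tends to $q_z(0)$ when only that view is observed, and to $q_z(1)>q_z(0)$ when the paired data are observed. For unpaired data and fixed $\varepsilon>0$,*

$$
\mathrm{acc}_z\longrightarrow\begin{cases}q_z(0)&\text{if }r\le(1-\varepsilon)r_*,\\ q_z(1)&\text{if }r\ge(1+\varepsilon)r_*.\end{cases}
$$

In particular, suppose $\tilde\lambda_X,\tilde\lambda_Y<1<\eta$. Each view alone then has vanishing accuracy. Yet $O(\log d)$ components suffice to pair almost all samples and attain the paired Bayes-optimal accuracy.

### 3.3 Proof of Theorems 6 and 7

*Free energy.* Since $I(X;Y\Pi)=F_{\rm unp}-F_0$, part (iii) says that

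$$
F_{\rm unp}=\max\{F_0,\;F_1-d\log d\}+o(J). \tag{8}
$$

The lower bound follows from $I(X;Y\Pi)\ge0$ and from $F_1-F_{\rm unp}=I(\Pi;X,Y\Pi)\le\log d!$.

For the upper bound, first suppose $J/d\to\infty$, and apply Theorem 3(a) with $B=J/d$. The collection $(i,0,K-i)$ is a mixed model with $s=i/K$. By (6), the corresponding term in the maximum is at most $F_0+s(J-d\log d)+o(J)$. Letting $d\to\infty$ and then $K\to\infty$ proves (8).

By passing to subsequences, the only remaining case is $\eta>1$ with $r$ constant. Take an independent standard Gaussian $d\times r$ matrix and reorder its rows to be as close as possible to $V_Y$. Call the result $V'$. Empirical measures in $\mathbb R^r$ converge in quadratic Wasserstein distance, so $\mathbb E\|V_Y-V'\|^2=o(d)$. Moreover, $\Pi^TV'$ is standard Gaussian and independent of $V_X$. Hence (4) gives $F_{\rm unp}=F_0+o(d)$, which is (8).

*Accuracy.* Suppose that (8) applies and that $r/r_*$ stays away from $1$. Put $s=1$ above the threshold and $s=0$ below it. The constants in (5) are continuous in $a=(a_X,a_Y)$, so the same branch of (8) is active in a neighborhood of $a$.

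On that neighborhood, divide $F_s$ and $F_{\rm unp}+sd\log d$ by $rd$ if $\eta>1$, or by $r^2$ if $\eta<1$. Both converge to the limit in Proposition 2. This limit is differentiable, by uniqueness of the maximizer in the first case and by inspection in the second. Convexity then gives convergence of the derivatives, so

$$
\partial_{a_z}F_{\rm unp}=\partial_{a_z}F_s+o(J). \tag{9}
$$

For $\eta>1$ we have $2\partial_{a_z}\phi(s)=q_z(s)$ and $\mathbb E\|S_z\|^2=a_zrd$. Applying (3) to $F_0$, $F_1$ and $F_{\rm unp}$ proves Theorem 7.

*Recovery.* Let $r\ge(1+\varepsilon)r_*$, so that $J\ge d\log d$ for large $d$. The matrices $\bar S_X$ and $\bar S_Y$ are conditional expectations of $\hat S_X$ and $\hat S_Y\Pi$. Orthogonality, (3) and (9) give

$$
\mathbb E\|\hat S_X-\bar S_X\|^2+\mathbb E\|\hat S_Y\Pi-\bar S_Y\|^2=o(J).
$$

From the unpaired data form

$$
\bar T_X=X^T\bar S_X-\bar S_X^TX,\qquad \bar T_Y=(Y\Pi)^T\bar S_Y-\bar S_Y^TY\Pi,
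$$

and let $\hat\Pi$ minimize $\|\sigma^T\bar T_X\sigma+\bar T_Y\|$ over permutation matrices $\sigma$.

The operator norms of $X$ and $Y$ are $O_P(\sqrt d)$. By (7), both $\|\bar T_X-T\|$ and $\|\bar T_Y+\Pi^TT\Pi\|$ are therefore $o_P(\sqrt{dJ})$. Comparing the objective at $\hat\Pi$ and at $\Pi$ gives

$$
\|\hat\Pi^TT\hat\Pi-\Pi^TT\Pi\|=o_P(\sqrt{dJ}).
$$

By Proposition 5, $\hat\Pi\Pi^T$ moves $o_P(d)$ indices. This proves (i).

*Impossibility.* If $r\le(1-\varepsilon)r_*$, then $J\le(1-\varepsilon/2)d\log d$ for large $d$. Lemma 4 with $B=\log d$ and Theorem 3(b) prove (ii). ∎

## 4. Comparison to database alignment and graph matching

Formula (2) connects two known thresholds.

For $|c|<1$ and $\lambda_X,\lambda_Y\to\infty$, we have $\Delta\to-\frac12\log(1-c^2)$. This gives the threshold for aligning directly observed Gaussian latent vectors [9,10].

For weak signals, the off-diagonal entries of $X^TX$ and $Y^TY$ have squared correlation $\varrho^2\approx c^4\tilde\lambda_X\tilde\lambda_Yr^2/d^2$. To leading order in the signal strengths, (2) then reads $d\varrho^2=4\log d$, the threshold for Gaussian graph matching [24,25].

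The change of scale at $\eta=1$ comes from not knowing the loadings. Given $W_X$ and $W_Y$, each pair carries information of order $r$ at every positive signal strength.

## 5. Conclusions

In model (1) with $\eta\ne1$, the pairing becomes recoverable when the mutual information of the paired matrices exceeds the entropy of a permutation. For $\eta>1$ the whole multi-modal gain arrives at the same point. Losing the pairing thus creates a first-order transition even for Gaussian priors.

The critical surface $\eta=1$, exact recovery, and explicit thresholds for other priors or unequal component strengths remain open. Our estimator uses posterior means over all permutations. Whether a polynomial-time method can succeed at logarithmic rank when both views are below their BBP thresholds is a natural next question.

## Appendix A. Free energy of partially paired data

### A.1 Fixed points and proof of Lemma 1

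Let $f(x)=x/(1+x)$. For $\beta\in[0,\infty)^2$ define

$$
\Gamma_\beta(m)_z=f\big(\beta_z+\alpha_za_z\mu_z(m)\big),\qquad
\Phi_{s,\beta}(m)=\Phi_s(m)+\sum_z\frac{\beta_zm_z-\beta_z+\log(1+\beta_z)}{2\alpha_z}.
$$

The derivative $\partial_z\Phi_{s,\beta}$ has the sign of $\Gamma_\beta(m)_z-m_z$, and is nonnegative at $m_z=0$. Also $\Phi_{s,\beta}\to-\infty$ as $m_z\to1$. So maximizers exist and are fixed points of $\Gamma_\beta$.

With $D_m=\mathrm{diag}(a_zm_z)$, the vector $\mu(m)$ is the diagonal of

$$
s\,\Sigma^{1/2}f(\Sigma^{1/2}D_m\Sigma^{1/2})\Sigma^{1/2}+(1-s)f(D_m).
$$

The function $f$ is operator monotone, and $f(tx)>tf(x)$ for $x>0$ and $0<t<1$. Hence $\Gamma_\beta$ is monotone, and $\Gamma_\beta(tm)>t\Gamma_\beta(m)$ coordinatewise for positive $m$.

It follows that there is at most one positive fixed point. Indeed, suppose $m,m'$ were two, with $t=\min_zm_z/m'_z<1$. Then $m\ge\Gamma_\beta(tm')>tm'$, a contradiction. For positive $\beta$, the iterates from $0$ therefore increase to the unique maximizer $m(\beta)$.

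Now let $\beta=0$ and $\eta>1$. For $s=0$ the coordinates separate. If $\tilde\lambda_z\le1$, the corresponding term is negative for $m_z>0$, because $k-\log(1+k)\le k^2/2$ and $m+\log(1-m)<-m^2/2$. If $\tilde\lambda_z>1$, it is positive near $0$, so its maximizer is the unique positive fixed point. Call the resulting maximizer $m^{(0)}$.

For $s=1$, the Hessian at $0$ in the variables $m_z/\sqrt{\alpha_z}$ has top eigenvalue $(\eta-1)/2$, with a positive eigenvector. So a maximizer is nonzero. Since $c\neq0$, a nonzero fixed point is positive, and the maximizer $m^{(1)}$ is unique.

At $m^{(1)}$ we have $\partial_z\psi_0<\partial_z\psi_1$, so the $s=0$ map sends $m^{(1)}$ strictly below itself. For that map $\Gamma_0(m)_z/m_z$ is strictly decreasing, which gives $m^{(0)}<m^{(1)}$. Thus $q_z(0)<q_z(1)$ and $\phi(0)\le\Phi_1(m^{(0)})<\phi(1)$. ∎

### A.2 Linear estimators at growing rank

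Let $D=(X,Y)$ come from the mixed model. Add side information $U_z=\sqrt{\beta_z}\,W_z+\xi_z'$ with independent standard Gaussian $\xi'_z$. Let $w_z,v_z,u_z$ be the first columns of $W_z,V_z,U_z$, and let $\Sigma_j\in\{\Sigma,I\}$ be the latent covariance of sample $j$. Write $Z$ for the data matrix of view $z$.

Put $m^0=\Gamma_\beta(0)$ and $m^{t+1}=\Gamma_\beta(m^t)$. Starting from $\hat w_z^0=\sqrt{\beta_z}u_z/(1+\beta_z)$ and $\hat v_z^{-1}=0$, the AMP of [1] with this side information is

$$
\begin{aligned}
b_z^t&=\tfrac{\lambda_z}{\sqrt{n_z}}Z^T\hat w_z^t-a_z(1-m_z^t)\hat v_z^{t-1},\\
(\hat v_{X,j}^t,\hat v_{Y,j}^t)^T&=(I+\Sigma_jD_{m^t})^{-1}\Sigma_j\,(b^t_{X,j},b^t_{Y,j})^T,\\
\hat w_z^{t+1}&=(1-m_z^{t+1})\Big[\sqrt{\beta_z}u_z+\tfrac{\lambda_z}{\sqrt{n_z}}Z\hat v_z^t-\alpha_za_z(1-\mu_z(m^t))\hat w_z^t\Big].
\end{aligned}
$$

For $r=1$, stacking $X$ over $Y$ gives a rank-two signal in i.i.d. Gaussian noise, with side information on rows and columns. The state evolution theorem [26,27,3] states that, for fixed $t$ and in probability,

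$$
\frac{\langle\hat w^t_z,w_z\rangle}{n_z},\ \frac{\|\hat w_z^t\|^2}{n_z}\to m_z^t,\qquad\quad
\frac{\langle\hat v^t_z,v_z\rangle}{d},\ \frac{\|\hat v_z^t\|^2}{d}\to\mu_z(m^t). \tag{10}
$$

We claim that (10) holds for every $r=o(d)$. Each iterate has the form $M(D)u$ with $u=(u_X,u_Y)$. Here $M$ is a polynomial of fixed degree, with bounded coefficients, in the matrices $Z/\sqrt d$, their transposes and coordinate projections.

Write $Z=Z^{(1)}+E_z$, where $E_z$ is the signal of components $2,\dots,r$. By telescoping, $M(D)u-M(D^{(1)})u$ is a bounded number of terms $M'(D)\,d^{-1/2}E\,M''(D^{(1)})u$, with $E$ equal to some $E_z$ or $E_z^T$. The vector $x=M''(D^{(1)})u$ is independent of $E$, so

$$
\mathbb E\big[\|d^{-1/2}Ex\|^2\,\big|\,x\big]=O(r/d)\|x\|^2.
$$

The difference is thus $o_P(\sqrt d)$, which proves the claim. All normalized operator norms have bounded moments, so (10) also holds in every $L^p$ with $p<\infty$.

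### A.3 Proof of Proposition 2(a)

Take $\beta_X=\beta_Y=\beta$ and let $\phi_\beta=\max\Phi_{s,\beta}$.

*Upper bound.* We have $F_s=\mathbb E\,\mathrm{KL}(P_{D|W}\|Q)-I(W;D)$. Given $W$, the columns are independent Gaussians. Since $W_z^TW_z/n_z\to I$ in operator norm, the first term is $rd(\psi_s(a)+o(1))$.

Next, $I(W;D)\ge I(U;D)=I(W;U)-I(W;U|D)$. Express the last two terms by the I-MMSE relation in $\beta$, and bound the error of each column of $W$ by (10). Fatou's lemma gives

$$
\liminf\frac{I(W;D)}{rd}\ge\int_0^\infty\sum_z\frac{m_z(\beta)-f(\beta)}{2\alpha_z}\,d\beta=\lim_{\beta\to\infty}\phi_\beta-\phi(s),
$$

where the equality is the envelope theorem. The terms of $\Phi_{s,\beta}$ other than $\psi_s$ are nonpositive and vanish at $m_z=f(\beta)$. Since $\psi_s$ is increasing, $\phi_\beta\to\psi_s(a)$. This proves the upper bound.

*Lower bound.* The components are independent. So $I(W,V;D)$ is at most the sum, over components, of the information about one given all the others. Hence $F_s$ is at least $r$ times its rank-one value, and we may take $r=1$.

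Replace $a$ by $ta$ and let $F^\beta(t)=\mathbb E\,\mathrm{KL}(P_{D|U}\|Q)$. By (3), and by (10) applied to the estimator $\hat w_z\hat v_z^T$,

$$
\liminf d^{-1}\partial_tF^\beta\ge\tfrac12\sum_za_zm_z(\beta)\mu_z(m(\beta))=\partial_t\phi_\beta,
$$

where $m$, $\mu$ and $\phi_\beta$ are evaluated at strength $ta$. Both $F^\beta$ and $\phi_\beta$ vanish at $t=0$. Moreover, $F^\beta(1)\le F_s+I(W;U)=F_s+O(\beta d)$. Integrate over $t\in[0,1]$ and let $\beta\to0$. ∎

### A.4 Proof of Proposition 2(b)

Let

$$
C_s=\begin{pmatrix}1&sc^2\\sc^2&1\end{pmatrix},\qquad A=\mathrm{diag}(\alpha_za_z)\,C_s\,\mathrm{diag}(a_z).
$$

Then $A$ is the Jacobian of $\Gamma_0$ at $0$. Its spectral radius is at most $\eta<1$, and $\det(I-A)$ is the product in Proposition 2(b).

*Lower bound.* Give side information of strength $\beta$ on view $z$ only. Let $M$ be the block of the linear map $u\mapsto\hat v_z^t$ that acts on $u_z$. Average $2\langle\hat v_z^t,v_z\rangle-\|\hat v_z^t\|^2$ over $\xi'$ and drop nonpositive terms. By (10),

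$$
2\sqrt\beta\,\mathbb E\,v_z^TMw_z-\mathbb E\|M\|^2\ge d\,(\mu_z(m^t)-o(1)).
$$

The matrix $M$ depends only on $D$, and the components are exchangeable. Using $rM/\sqrt\beta$ as an estimator of $V_zW_z^T$ therefore gives

$$
\mathbb E\big\|\mathbb E[V_zW_z^T|D]\big\|^2\ge r^2d\,\big(\mu_z(m^t)/\beta-o(1)\big).
$$

As $\beta\to0$, linearization gives $\alpha_za_z\mu_z(m^t)/\beta\to\sum_{j=1}^{t+1}(A^j)_{zz}$. Let $t\to\infty$ and use (3):

$$
\liminf r^{-2}\sum_za_z\partial_{a_z}F_s\ge\tfrac12\sum_{j\ge1}\operatorname{tr}A^j.
$$

The matrix $A$ is quadratic in $a$. Integrating along the ray from $0$ to $a$ yields $\liminf F_s/r^2\ge-\frac14\log\det(I-A)$.

*Upper bound.* Theorem 1 of [22] states that $p\mapsto p^{-1}\log\mathbb Ee^{pg(\xi)}$ is convex when $g$ is convex, $\xi$ is standard Gaussian, and these moments are finite for all $p>0$. Apply it to $g=\log L$ for a bounded signal. The value at $p=1$ is $0$ and the derivative there is $F$. Hence

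$$
F\le\tfrac12\log\mathbb E_QL^2=\tfrac12\log\mathbb Ee^{\langle S,S'\rangle}, \tag{11}
$$

where $S'$ is an independent copy of $S$.

The signal is built from independent standard Gaussian matrices: the two loading matrices, the whitened latent matrix of the paired columns, and the two latent matrices of the other columns. Each nonempty one, say $G$, has size $\ell\times k$ with $\ell$ of order $d$ and $k\le2r$.

Fix a small $\zeta>0$ and condition on $\|G\|_{\rm op}\le(1+\zeta)\sqrt\ell$ for all of them. The excluded event has probability $e^{-\Omega(d)}$. By convexity of relative entropy, $F_s$ exceeds the conditioned free energy by at most $\frac12\mathbb E[\|S\|^2;\text{excluded}]=o(1)$.

A uniform unit vector $e$ in dimension $p$ satisfies $\mathbb E\exp\langle x,e\rangle\le\exp(\|x\|^2/2p)$. Let $O\in SO(\ell)$ be Haar and let $H$ have rank at most $k$. Revealing the images of the singular vectors of $H$ one at a time gives

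$$
\mathbb E\exp\langle H,O\rangle\le\exp\frac{\|H\|^2}{2(\ell-k)}.
$$

The conditioned law of $G$ is rotation invariant. For an independent copy $G'$, any $k\times k$ matrix $M$ and large $d$, it follows that

$$
\mathbb E\exp\langle M,G^TG'\rangle\le\exp\big(\tfrac12(1+\zeta)^5\ell\|M\|^2\big). \tag{12}
$$

Now

$$
\langle S,S'\rangle=\sum_z\frac{a_z}{n_z}\langle W_z^TW_z',V_z^TV_z'\rangle
$$

is bilinear in two independent families of such overlaps. By (12), replacing each family in turn by Gaussian matrices with entry variance $(1+\zeta)^5\ell$ can only increase the exponential moment.

After this replacement the $r^2$ entries are independent. For each entry, the loading overlaps have covariance $(1+\zeta)^5\mathrm{diag}(n_z)$ and the latent overlaps have covariance $(1+\zeta)^5dC_s$. The Gaussian integral and (11) give

$$
F_s\le-\tfrac14r^2\log\det\big(I-(1+\zeta)^{10}A\big)+o(r^2).
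$$

Let $\zeta\to0$. ∎

### A.5 Proof of Proposition 2(c)

The latent matrices of the rotated model are $(O^TV_X,V_Y)$. Their joint law is invariant under separate rotations of the two.

If $\eta<1$, condition on the operator norms of these two matrices and of the loadings, as in A.4. Averaging over the separate rotations gives (12) jointly for the two latent overlaps, with the product of the two bounds. The argument of A.4 then applies with $C_s=I$, and gives $F_{\rm rot}\le F_0+o(r^2)$.

If $\eta>1$, write $O^TV_X=R(V_X^TV_X)^{1/2}$, where $R$ is a uniform orthonormal frame independent of $(V_X,V_Y)$. Replacing $V_X^TV_X$ by an independent copy produces the model with $s=0$. The singular values of $V_X$ lie within $O(\sqrt r)$ of $\sqrt d$ in $L^2$, so the signal changes by $O(r)$ in $L^2$. By (4), $|F_{\rm rot}-F_0|=O(r\sqrt{rd})=o(rd)$. ∎

## Appendix B. Proof of Theorem 3

### B.1 Predictive information

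Write $\mathcal D+\mathrm P$ and $\mathcal D+\mathrm S$ for the addition of a paired or a shuffled block. Write $\mathcal D+\mathrm I$ for the addition of one block of $x$'s and one block of $y$'s. For a fresh pair with predictive density $p(\cdot|\mathcal D)$, put

$$
\gamma(\mathcal D)=\mathbb E\log p(x,y|\mathcal D)\ge0,\qquad\tau(\mathcal D)=\gamma(\mathcal D+\mathrm P)-\gamma(\mathcal D).
$$

By convexity of relative entropy, $\gamma$ cannot increase when data are deleted or shuffled. The chain rule gives

$$
N\gamma(\mathcal D)\le F(\mathcal D+\mathrm P)-F(\mathcal D)\le N\gamma(\mathcal D+\mathrm P). \tag{13}
$$

In particular, $F$ is increasing and convex in the number of paired blocks.

The quantity $\tau$ is the conditional mutual information between a fresh pair and a paired block. It therefore bounds the information, given $\mathcal D$, between one individual of a new block and the other $N-1$.

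Suppose $\mathcal D$ is $\delta/2$-admissible. Adding $\lfloor\delta K/2\rfloor$ paired blocks and using (13) and (R1) gives

$$
\gamma(\mathcal D)\le C_1B, \tag{14}
$$

with $C_1$ independent of $K$ for large $K$. Below, constants in $O(\cdot)$ are independent of $K$, and $o(\cdot)$ refers to $d\to\infty$ at fixed $K$.

### B.2 One shuffled block

Let $\mathcal D+\mathrm P$ be $\delta$-admissible. Using predictive densities given $\mathcal D$, define

$$
\Lambda(x,y)=\log\frac{p(x,y)}{p(x)p(y)},\qquad\bar h=(\log N-\mathbb E\Lambda)_+,\qquad\rho=\tau(\mathcal D)+\mathbb E|\Lambda-\mathbb E\Lambda|+2.
$$

Without arguments, $\Lambda$ is evaluated at a fresh pair. Add a shuffled block with hidden permutation $\pi$. Let $h$ be minus the log posterior probability, given $\mathcal D+\mathrm S$, of the true partner of its first $x$.

**Lemma 8.** *We have $\rho\le7\tau+o(B)$ and $\mathbb E|h-\bar h|\le3\rho$. Moreover,*

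$$
F(\mathcal D+\mathrm S)\le\max\{F(\mathcal D+\mathrm I),\,F(\mathcal D+\mathrm P)-N\log N\}+2N\rho. \tag{15}
$$

*Proof. Concentration.* Let $g$ be one of the three log densities in (R3). Let $g_1,\dots,g_N$ be its values on a new block of the corresponding kind, and put

$$
\Xi=\log p(\text{block}|\mathcal D)-\sum_kg_k.
$$

This is a log likelihood ratio, so $\mathbb E\,\Xi_-\le1$. The chain rule gives $0\le\mathbb E\,\Xi\le N\tau$. Hence $\mathbb E|\Xi-\mathbb E\,\Xi|\le2N\tau+2$.

The term $\log p(\text{block}|\mathcal D)$ is a difference of two log likelihoods covered by (R2). So $N^{-1}\sum_kg_k$ is within $2\tau+o(B)$ of $\mathbb Eg$ in $L^1$. The same is then true of its conditional expectation $\mathbb E[g|\theta,\mathcal D]$. By (R3), $\mathbb E|g-\mathbb Eg|\le2\tau+o(B)$. Summing over the three choices of $g$ proves the bound on $\rho$.

*A decoder.* Label the individuals of the block so that $(x_k,y_k)$ are the true pairs. Assign to each candidate partner $y_k$ of $x_1$ a probability proportional to $e^{\Lambda(x_1,y_k)}$, and let $\hat p$ be the probability assigned to $y_1$. With $R=N^{-1}\sum_{k\ge2}e^{\Lambda(x_1,y_k)}$,

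$$
-\log\hat p\le(\log N-\Lambda(x_1,y_1))_++\log(1+R).
$$

If $x_1$ were independent of $(y_2,\dots,y_N)$ given $\mathcal D$, then $R$ would have mean at most $1$. The relative entropy of the true law from that product law is at most $\tau$. The Donsker–Varadhan inequality therefore gives $\mathbb E\log(1+R)\le\tau+\log2$.

Also $\mathbb E[\hat p\,e^h]\le1$, so $\mathbb E(h+\log\hat p)_+\le1$. Together these bounds give

$$
\mathbb E(h-\bar h)_+\le\rho. \tag{16}
$$

*Entropy.* Let $H$ be the conditional entropy of $\pi$ given $\mathcal D+\mathrm S$. Bayes' formula and subadditivity of entropy give

$$
F(\mathcal D+\mathrm S)=F(\mathcal D+\mathrm P)-\log N!+H,\qquad H\le N\,\mathbb Eh. \tag{17}
$$

Relative entropy with respect to a product measure is superadditive, so

$$
\min\{F(\mathcal D+\mathrm S),F(\mathcal D+\mathrm I)\}\ge F(\mathcal D)+N(\gamma(\mathcal D)-\mathbb E\Lambda). \tag{18}
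$$

Use $\log N!\ge N\log N-N$. Then (13), (17) and (18) give $\mathbb Eh\ge\log N-\mathbb E\Lambda-\tau-1$. Since $h\ge0$, we obtain $\mathbb Eh\ge\bar h-\rho$. With (16), this proves $\mathbb E|h-\bar h|\le3\rho$.

Finally, (16) and (17) give

$$
F(\mathcal D+\mathrm S)\le F(\mathcal D+\mathrm P)-N\log N+N(\bar h+\rho+1).
$$

If $\bar h=0$, this proves (15). If $\bar h>0$, then by (13) and (18) the right side is at most $F(\mathcal D+\mathrm I)+N(\tau+\rho+1)$, which again proves (15). ∎

### B.3 Proof of part (a)

We remove the shuffled blocks one at a time. A variable number $e$ of extra paired blocks keeps $\tau$ small. Put $\omega=NB/\sqrt K$, and for $0\le j\le K$ define

$$
\mathcal M(j)=\max\big\{F(i+e,j,l)-iN\log N-\omega e^2:\ i+l=K-j,\ 0\le e\le\delta K/4\big\},
$$

where $i,l,e$ are nonnegative integers.

Fix a maximizer $(i,l,e)$ and write $\mathsf f(k)=F(i+k,j,l)$. If $e\ge1$, comparison with $e-1$ and (13)–(14) give $\omega(2e-1)\le C_1NB$. So $e=O(\sqrt K)$, and $e+2$ is an allowed value when $K$ is large. Maximality gives

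$$
\mathsf f(e+k)-\mathsf f(e)\le\omega(2ek+k^2)\qquad(|k|\le2,\ e+k\ge0).
$$

Since $\mathsf f$ is increasing and convex, the increments adjacent to $e$ lie in $[\omega(2e-1),\omega(2e+1)]$. Consequently

$$
\mathsf f(e+2)-\mathsf f(e+1)\le\omega(2e+5),
$$

and, when $e\ge2$,

$$
\mathsf f(e-1)-\mathsf f(e-2)\ge\omega(2e-5).
$$

For $j\ge1$ let $\mathcal D$ be the collection $(i+e,j-1,l)$. Adding a shuffled block to $\mathcal D+\mathrm P$ gives $(i+e+1,j,l)$. Shuffling a paired block of $\mathcal D$ gives $(i+e-1,j,l)$. By monotonicity of $\gamma$ and (13),

$$
N\gamma(\mathcal D+\mathrm P)\le\omega(2e+5),\qquad N\gamma(\mathcal D)\ge\omega(2e-5).
$$

The second inequality is trivial for $e\le2$. Thus $\tau(\mathcal D)\le10B/\sqrt K$.

Both alternatives in (15) are candidates in the definition of $\mathcal M(j-1)$. Therefore

$$
\mathcal M(j)\le\mathcal M(j-1)+O(NB/\sqrt K)+o(NB).
$$

Sum over $j$. The unpaired data can be generated from the collection $(1,K,0)$ by deleting and shuffling, so $F_{\rm unp}\le\mathcal M(K)+\omega$. By (13)–(14), deleting the $O(\sqrt K)$ extra blocks from a maximizer of $\mathcal M(0)$ costs $O(dB/\sqrt K)$. This proves (a). ∎

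### B.4 Proof of part (b)

The values of $\tau$ for the collections $(e,K-1,0)$ telescope in $e$. By (14), some $1\le e\le\sqrt K$ has $\tau=O(\log d/\sqrt K)$. Apply Lemma 8 to that collection. Then $\rho=(O(K^{-1/2})+o(1))\log d$.

Given the data $(e,K,0)$, the joint entropy of the $K$ hidden permutations is

$$
K\log N!-F(K+e,0,0)+F(e,K,0).
$$

Here $F(K+e,0,0)\le F(K,0,0)+C_1eN\log d$. Superadditivity across the two views gives $F(e,K,0)\ge F(0,K,0)\ge F(K,0,0)-J$. The entropy is therefore at least $(\varepsilon-O(K^{-1/2})-o(1))\,d\log d$.

It is also at most $KN\,\mathbb Eh$. Hence $\bar h\ge\frac\varepsilon2\log d$ for large $K$ and $d$. Any guess of the partner of a given $x$ in a shuffled block succeeds with probability at most

$$
\mathbb P\big(h\le\tfrac\varepsilon4\log d\big)+d^{-\varepsilon/4}\le\frac{12\rho}{\varepsilon\log d}+d^{-\varepsilon/4}.
$$

An estimator for the unpaired data can be simulated from $(e,K,0)$, using fewer than $K$ individuals from the paired blocks. Its expected overlap is at most the last bound plus $K/d$. Let $d\to\infty$ and then $K\to\infty$. ∎

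## Appendix C. Proof of Lemma 4

Choose $\delta>0$ small. If $\eta<1$, require that $\eta$ stay below $1$ when the number of samples is multiplied by $1+2\delta$ and $a$ by $1+\delta$.

Take a $\delta$-admissible $\mathcal D$ together with $\lfloor\delta d\rfloor$ fresh pairs. These data are a randomized function of a mixed model $\mathcal D^+$ with at most $(1+2\delta)d$ columns. By Proposition 2, $\mathcal D^+$ has free energy $O(J)=O(dB)$, even at strength $(1+\delta)a$, with a constant independent of $K$. This proves (R1).

For (R2), note that $\log L(\mathcal D)$ and the norm of its gradient are unchanged when the shuffles are undone. So $\log L(\mathcal D)$ is a function of the standard Gaussians that generate $(W,V,\xi)$. Its squared gradient in these variables is at most

$$
C\,\|\mathbb E[S|\mathcal D]\|^2\Big(1+d^{-1}\sum_z\big(\|W_z\|_{\rm op}^2+\|V_z\|^2_{\rm op}\big)\Big).
$$

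The Gaussian Poincaré inequality and Cauchy–Schwarz give

$$
\operatorname{Var}\log L(\mathcal D)=O\big((\mathbb E\|S\|^4)^{1/2}\big)=O(rd)=o(d^2). \tag{19}
$$

For (R3), condition on $(\theta,\mathcal D)$. The fresh sample is Gaussian, and the operator norm of its covariance has bounded expectation. The gradient of $g$ in that sample is the posterior mean of its signal. Conditioning on $\mathcal D^+$ only increases the mean squared norm of this posterior mean. Exchangeability of the fresh pairs gives

$$
\mathbb E\|\nabla g\|^2\le\frac{\mathbb E\|\mathbb E[S|\mathcal D^+]\|^2}{\lfloor\delta d\rfloor}=O(B).
$$

The last step uses (3), convexity along the ray, and the free energy bound at strength $(1+\delta)a$. Poincaré and Cauchy–Schwarz now bound the quantity in (R3) by $O(\sqrt B)=o(B)$. ∎

## Appendix D. Proof of Proposition 5

### D.1 The torque is large

Let $L_{\rm rot}(X,Y)=\int_{SO(d)}L(XO,Y)\,dO$ and $\mathcal R=L/L_{\rm rot}$. The function $L_{\rm rot}$ and the norm of its gradient are invariant under $X\mapsto XO$. They therefore have the same law in the paired and rotated models. So $\mathbb E\log L_{\rm rot}=F_{\rm rot}$, and the proof of (19) applies to both $\log L$ and $\log L_{\rm rot}$. By Proposition 2(c), $\log\mathcal R\ge J/2$ with probability tending to one.

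For a large constant $C$,

$$
\|\hat S_X\|_{\rm op}\le C\sqrt d+\mathbb E\big[(\|S_X\|_{\rm op}-C\sqrt d)_+\,\big|\,X,Y\big],
$$

and the last term tends to zero in $L^1$. Hence $\|X^T\hat S_X\|_{\rm op}\le C_2d$ with probability tending to one, for some constant $C_2$.

We show that the event

$$
\mathcal A=\Big\{\log\mathcal R\ge J/2,\ \ \|X^T\hat S_X\|_{\rm op}\le C_2d,\ \ \|T\|\le\tfrac14\sqrt{dJ}\Big\}
$$

has vanishing probability. Convexity of $\log L$ and the identity $O+O^T-2I=-(O-I)^T(O-I)$ give

$$
\log L(XO,Y)\ge\log L(X,Y)-\tfrac12\|T\|\,\|O-I\|-\tfrac12\|X^T\hat S_X\|_{\rm op}\|O-I\|^2.
$$

On $\mathcal A$, a rotation with $\|O-I\|\le1$ therefore lowers $\log\mathcal R$ by at most

$$
b=\tfrac18\sqrt{dJ}+\tfrac12C_2d=o(J).
$$

Fix an orbit $\{(XO,Y)\}$, parametrized by $SO(d)$ with Haar measure $\nu$. Conditionally on the orbit, the paired law has density $\mathcal R$. Let $\mathcal A_k$ be the part of $\mathcal A$ on which $k\le\log\mathcal R<k+1$. Since $\int\mathcal R\,d\nu=1$, the unit neighborhood $\mathcal A_k^+$ satisfies $\nu(\mathcal A_k^+)\le e^{-(k-b)}$.

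In the Hilbert–Schmidt metric, $SO(d)$ has Ricci curvature $(d-2)/4$ [29]. With $\Psi$ the standard normal distribution function, the Bakry–Ledoux inequality [28] states that

$$
\Psi^{-1}(\nu(\mathcal A_k))\le\Psi^{-1}(\nu(\mathcal A_k^+))-\tfrac12\sqrt{d-2}.
$$

We have $\Psi(x-t)\le e^{xt}\Psi(x)$ for $t\ge0$, and $\Psi^{-1}(e^{-u})\le-\sqrt u$ for large $u$. Thus, uniformly over orbits,

$$
\int_{\mathcal A}\mathcal R\,d\nu\le\sum_{k\ge\lfloor J/2\rfloor}\exp\Big(1+b-\tfrac12\sqrt{(d-2)(k-b)}\Big)\longrightarrow0.
$$

Since $J\ge d\log d$, we conclude that for some constant $c_0>0$, with probability tending to one,

$$
\|T\|\ge\tfrac14\sqrt{dJ},\qquad \varsigma:=\frac{\|T\|^2}{\|T\|_{\rm op}^2}\ge c_0\log d. \tag{20}
$$

### D.2 The torque has no approximate symmetry

The law of $T$ is invariant under conjugation by $SO(d)$. Condition on a conjugacy class satisfying (20), and rescale so that $\|T\|=1$. Let $p=\lfloor\varepsilon d/3\rfloor$.

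*Submatrices.* Let $I,I'$ be disjoint index sets with $|I|=p$ and $|I'|=d-2p$. The diagonal of $T$ vanishes, so for large $d$,

$$
\mathbb E\|T_{II'}\|^2=\frac{p(d-2p)}{d(d-1)}\ge\frac\varepsilon{10}.
$$

The norm $\|T_{II'}\|$ is a $2/\sqrt\varsigma$-Lipschitz function of the conjugating matrix. Concentration on $SO(d)$ [29] gives $\mathbb P(\|T_{II'}\|^2<\varepsilon/20)\le e^{-\Omega(\varepsilon d\varsigma)}$. There are at most $4^d$ choices of $(I,I')$. So with probability tending to one, all of them satisfy $\|T_{II'}\|^2\ge\varepsilon/20$.

*One permutation.* Suppose $\sigma$ moves at least $\varepsilon d$ indices. Taking alternate points of its cycles gives a set $I$ of size $p$ with $\sigma(I)\cap I=\emptyset$. Let $I'$ be the complement of $I\cup\sigma^{-1}(I)$, and put

$$
M=(T_{ij})_{i\in I,\,j\in I'},\qquad M'=(T_{\sigma(i)\sigma(j)})_{i\in I,\,j\in I'}.
$$

If $\|\sigma^TT\sigma-T\|\le\delta$, then $\|M-M'\|\le\delta$.

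Conjugate $T$ by an independent Haar rotation $O\in SO(p)$ of the coordinates in $I$. This preserves its law, replaces $M$ by $OM$, and leaves $M'$ unchanged. It therefore suffices to bound $\mathbb P_O(\|OM-M'\|\le\delta)$ for fixed matrices with $\|M\|^2\ge\varepsilon/20$ and $\|M\|_{\rm op}^2\le1/\varsigma$. Using two independent rotations,

$$
\mathbb P_O(\|OM-M'\|\le\delta)^2\le\mathbb P_O(\|OM-M\|\le2\delta). \tag{21}
$$

*Small balls.* Let $w_i$ be the largest $\lceil p/2\rceil$ squared singular values of $M$, with left singular vectors $e_i$. Then $w_i\le1/\varsigma$ and $w:=\sum_iw_i\ge\varepsilon/40$. With $D_i=\|Oe_i-e_i\|^2$, the weighted arithmetic–geometric mean inequality gives

$$
\|OM-M\|^2\ge\sum_iw_iD_i\ge w\prod_iD_i^{w_i/w}.
$$

Given the earlier images, $Oe_i$ is a uniform unit vector in a space of dimension $k\ge\lfloor p/2\rfloor+1$. A cap $\{x_1\ge t\}$ with $t\in[0,1]$ has measure at most $(1-t^2)^{(k-1)/2}$. So, conditionally, $\mathbb P(D_i\le x)\le x^{p/5}$ for $0\le x\le1$. It follows that

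$$
\mathbb E\big[D_i^{-\vartheta p/5}\,\big|\,\text{earlier images}\big]\le\frac1{1-\vartheta}\le e^{2\vartheta}\qquad(0\le\vartheta\le\tfrac12).
$$

Take $\vartheta=\varsigma w_i/2$ at step $i$. Markov's inequality gives

$$
\mathbb P_O(\|OM-M\|\le2\delta)\le e^{\varsigma w}\Big(\frac{4\delta^2}{w}\Big)^{\varsigma wp/10}.
$$

Since $\varsigma\ge c_0\log d$, this is at most $d^{-4d}$ for a sufficiently small constant $\delta=\delta(\varepsilon,c_0)$.

By (21), for each $\sigma$ the probability that the submatrix bound holds and $\|\sigma^TT\sigma-T\|\le\delta$ is at most $d^{-2d}$. A union bound over the $d!$ permutations, together with the lower bound on $\|T\|$ in (20), completes the proof. ∎
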